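# The cost of $\alpha\ell_1-\beta\ell_2$ regularization: a super-quasi-polynomial lower bound for deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error estimates for $\alpha\ell_1-\beta\ell_2$ regularization concern global minimizers, whereas the usual algorithms are in general only known to approach stationary points. We show that, in the worst case, this gap cannot be closed at quasi-polynomial cost by any deterministic method that accesses the operator $A$ through applications of $A$ and $A^*$. Fix $\beta/\alpha\in(0,1)$ and $\zeta\in(0,1)$, and let $\alpha$ equal a sufficiently small noise level $\delta$. For every such method with at most $\exp\exp\big(\frac15\sqrt{\zeta\ln(1/\delta)}\big)$ applications, we construct a compact injective operator of norm at most one and a sparse solution of $\ell_1$-norm close to one. On this problem every global minimizer has $\ell_1$-error at most $\delta^{1-\zeta}$, but the method has error at least $0.99$. No complexity-theoretic hypothesis is needed. For $\beta=0$, in contrast, $O(\delta^{-4})$ applications determine a minimizer exactly. Determinism is essential: for $\alpha>\beta$, a randomized method approximates the minimum value with polynomially many applications, if the length of its vectors and its other computations are not charged.

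Keywords: sparsity regularization, non-convex, global minimizer, lower bound, information-based complexity

## 1. Introduction

We consider the recovery of a sparse solution $x^\dagger$ of an ill-posed equation

$$Ax=y, \tag{1.1}$$

where $A$ is a bounded linear operator from $\ell_2$ into a real Hilbert space $Y$, and the available data satisfy $\|y^\delta-y\|\le\delta$. The standard approach is $\ell_1$ regularization, which is convex and can be carried out by iterative soft thresholding ([1, 2]). The non-convex penalty $\|x\|_{\ell_1}-\|x\|_{\ell_2}$ was proposed in [3, 4] to promote sparsity more strongly. In [5], Ding and Han studied the functional

$$\mathcal J(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\mathcal R_\eta(x),\qquad \mathcal R_\eta(x)=\|x\|_{\ell_1}-\eta\|x\|_{\ell_2},\qquad \eta=\beta/\alpha\in[0,1). \tag{1.2}$$

They proved that global minimizers exist, and that they converge at the rate $O(\delta)$ for $\alpha\sim\delta$ if the unit vectors $e_j$ on the support of $x^\dagger$ lie in the range of $A^*$. For their thresholding algorithm, the stated guarantee is subsequential convergence to a stationary point.

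The theory was extended in [6–8] to a projected gradient method, the discrepancy principle and nonlinear operators. In [9], thresholding methods for $\alpha=\beta$ are shown to approach the true solution under a restricted isometry property. On the negative side, Ouyang and Yates [10] proved that exact minimization in finite dimensions is NP-hard, for the penalized problem with $\alpha=\beta$ and for constrained variants. Hardness results for separable concave penalties and for sparse regression can be found in [11, 12]. These results exclude efficient algorithms only under unproved complexity hypotheses, and they measure the cost against the size of a matrix. For equation (1.1) there is no such size. The natural question is how many applications of $A$ and $A^*$ are needed at noise level $\delta$.

The purpose of this paper is to bound that number from below. Let $\eta,\zeta\in(0,1)$ be fixed, let $\alpha=\delta$ be sufficiently small, and put

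$$K(\delta)=\exp\exp\Big(\tfrac15\sqrt{\zeta\ln(1/\delta)}\Big). \tag{1.3}$$

This function grows faster than $\exp(\ln^p(1/\delta))$ for every $p$. For every deterministic method that uses at most $K(\delta)$ applications, theorem 2.8 provides a problem with $\|A\|\le1$ and $\|x^\dagger\|_{\ell_1}\approx1$ on which

$$\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}\le\delta^{1-\zeta},\qquad \|\hat x-x^\dagger\|_{\ell_1}\ge0.99 .$$

Here $x^\delta_{\alpha,\beta}$ is any global minimizer of (1.2) and $\hat x$ is the output of the method. The operator depends on $\delta$ and on the method. The method may perform arbitrary computations between applications, and it need not be based on $\mathcal J$. Thus no deterministic choice of step sizes, starting points or restarts makes the algorithm of [5] as accurate as the global minimizer on all problems at this cost. To our knowledge, this is the first unconditional lower bound of this kind for (1.2).

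Several ingredients come from other fields. The cost model, and the device of changing the operator without changing the answers already given, go back to Nemirovsky [13]. Blocks of unknowns with sum one, in which the term $-\|x\|_{\ell_2}$ rewards point masses, are used in [10]. We couple such blocks through marginals, as in Sherali–Adams relaxations [14], and through restrictions of polynomials to lines, as in algebraic interactive proofs [15, 16]. The main difficulty is that $A$ must be bounded on $\ell_2$ while the unknowns may have either sign. A vector could then evade the equations by spreading over many small entries. The variational inequality of lemma 2.6 rules this out.

The paper is organized as follows. Section 2 contains the construction, the error estimate for global minimizers and the lower bound. Section 3 gives upper bounds for $\beta=0$ and for $\alpha>\beta$, and shows that the deterministic cost is infinite for $\alpha=\beta$.

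## 2. The lower bound

### 2.1. Preliminaries

We take $Y=\ell_2$ and set $\mathcal R_\eta(x)=+\infty$ for $x\notin\ell_1$. Throughout section 2, $\eta\in(0,1)$ is fixed.

**Definition 2.1.** A problem $(A,y^\delta)$ is *admissible* if $\|A\|\le1$ and $\|y^\delta\|\le1$. A *deterministic method* is given $\delta,\alpha,\beta$ and $y^\delta$. It applies $A$ or $A^*$ to vectors of its choice, one after another, and then returns $\hat x\in\ell_2$. Every choice may be an arbitrary function of the information obtained so far. Its *cost* is the largest number of applications it uses on an admissible problem. A *randomized method* is a deterministic method drawn at random, independently of the problem.

The first lemma replaces $\mathcal R_\eta$ by a separable function.

**Lemma 2.2 (Separable minorant).** *Let $0\ne z\in\ell_1$ and $s=\|z\|_{\ell_2}$. Define*

$$\varphi(t)=t-\frac{\eta t^2}{2s}\quad(0\le t\le s),\qquad \varphi(t)=(1-\eta)t+\frac{\eta s}2\quad(t>s).$$

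*Then $\varphi$ is non-decreasing, subadditive and 1-Lipschitz, and $\varphi(t)\ge\frac12\min\{t,s\}$. For all $x\in\ell_1$,*

$$\mathcal R_\eta(x)-\mathcal R_\eta(z)\ge\sum_j\big(\varphi(|x_j|)-\varphi(|z_j|)\big). \tag{2.1}$$

**Proof.** The properties of $\varphi$ follow from $\varphi(0)=0$ and $\varphi'(t)=1-\eta\min\{t/s,1\}$. Write $\varphi(t)=t-\eta H(t)$, where $H(t)=\max_{0\le\nu\le1}(\nu t-s\nu^2/2)$. If $\|v\|_{\ell_2}\le1$, then

$$\langle v,x\rangle\le\frac s2+\sum_j\Big(|v_j||x_j|-\frac{sv_j^2}2\Big)\le\frac s2+\sum_jH(|x_j|).$$

Hence $\|x\|_{\ell_2}\le s/2+\sum_jH(|x_j|)$. Equality holds for $x=z$, and (2.1) follows. ∎

Let $\pi$ be a map between finite sets and let $\mu$ be a real vector indexed by its domain. The *marginal* $\pi\mu$ is defined by $(\pi\mu)(\omega)=\sum_{\pi(\xi)=\omega}\mu(\xi)$. The symbol $\mathbb E$ denotes the uniform average over a finite set.

**Lemma 2.3 (Marginals).** *Let $\{\pi_t\}$ be a finite family of maps on a finite set $\Omega$. Assume that any two distinct points have the same image for at most a fraction $\theta^2$ of the indices $t$. Fix $\xi_0\in\Omega$ and $\mu\in\mathbb R^\Omega$. Let $\mu^\circ$ be $\mu$ with its entry at $\xi_0$ set to zero, and let $(\pi_t\mu)^\circ$ be $\pi_t\mu$ with its entry at $\pi_t(\xi_0)$ set to zero. Then*

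$$\mathbb E_t\big|(\pi_t\mu)(\pi_t(\xi_0))-\mu(\xi_0)\big|\le\theta^2\|\mu^\circ\|_{\ell_1}, \tag{2.2}$$

$$\mathbb E_t\big|\,\|(\pi_t\mu)^\circ\|_{\ell_2}-\|\mu^\circ\|_{\ell_2}\big|\le\theta\|\mu^\circ\|_{\ell_1}. \tag{2.3}$$

**Proof.** The difference in (2.2) is the sum of $\mu(\xi)$ over those $\xi\neq\xi_0$ with $\pi_t(\xi)=\pi_t(\xi_0)$. Averaging gives (2.2). Next, expanding the squares, we find

$$\big|\,\|(\pi_t\mu)^\circ\|_{\ell_2}^2-\|\mu^\circ\|_{\ell_2}^2\big|\le\sum_{\xi\ne\xi'}|\mu^\circ(\xi)\mu^\circ(\xi')|\,1_{\pi_t(\xi)=\pi_t(\xi')}+\sum_{\xi\ne\xi_0}\mu(\xi)^2\,1_{\pi_t(\xi)=\pi_t(\xi_0)}.$$

The average of the right side is at most $\theta^2\|\mu^\circ\|_{\ell_1}^2$. Since $|a-a'|\le|a^2-a'^2|^{1/2}$ for $a,a'\ge0$, Jensen's inequality gives (2.3). ∎

### 2.2. Construction of the operator

Let $r\ge16$ be an integer, and set

$$N=2^r,\quad q=N^3,\quad n=q^r,\quad \theta=\frac1{50N},\quad b=\frac\eta{\sqrt n},\quad w=4b\theta. \tag{2.4}$$

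Then $r/(q-1)\le\theta^2$, $b\le n^{-1/2}\le1/50$ and $Nw=0.08\,b$.

Let $\mathbb F$ be the field with $q$ elements, and let $a_1,\dots,a_N$ be the points of $\{0,1\}^r\subset\mathbb F^r$. Denote by $\mathcal P$ the set of multilinear polynomials in $r$ variables over $\mathbb F$. Each $\sigma\in\mathcal P$ is determined by its values at $a_1,\dots,a_N$, and $|\mathcal P|=q^N$. Let $\Pi$ be the set of polynomials over $\mathbb F$ in one variable of degree at most $r$, and put $\Omega_k=\mathbb F^{k-1}\times\Pi$ for $1\le k\le N$.

For $t\in\mathbb F\setminus\{0\}$ and $k<N$, define two maps into $\mathbb F^{k+1}$ by

$$\pi_t^+(u,g)=(u,g(0),g(t))\ \text{ on }\Omega_k,\qquad \pi_t^-(u,g)=(u,g(t))\ \text{ on }\Omega_{k+1}.$$

Two distinct elements of $\Pi$ agree at no more than $r$ points. Therefore both families satisfy the hypothesis of lemma 2.3.

The unknowns are vectors $\mu_{k,v}\in\mathbb R^{\Omega_k}$, where $1\le k\le N$ and $v\in\mathbb F^r$. We call $\mu_{k,v}$ a *block* in *layer* $k$. Each layer has $n$ blocks. Consider the linear system

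$$\sum_{\xi\in\Omega_1}\mu_{1,v}(\xi)=1, \tag{2.5}$$

$$\pi_t^+\mu_{k,v}-\pi_t^-\mu_{k+1,v'}=0,\qquad v'=v+t^{-1}(a_k-a_{k+1}), \tag{2.6}$$

$$\mu_{N,v}=0, \tag{2.7}$$

for all $v\in\mathbb F^r$, $t\in\mathbb F\setminus\{0\}$ and $1\le k<N$. We place the unknowns in an initial segment $\mathcal I$ of the coordinates of $x\in\ell_2$, with the scaling

$$x_{1,v,\xi}=\frac{\mu_{1,v}(\xi)}n,\qquad x_{k,v,\xi}=\frac{w\,\mu_{k,v}(\xi)}n\quad(k\ge2). \tag{2.8}$$

In these variables, (2.5)–(2.7) read $Mx=c$. Here $M$ acts only on the coordinates in $\mathcal I$, and its rows are indexed by a finite set $\mathcal E$.

Each $\sigma\in\mathcal P$ selects one entry in every block, namely

$$\sigma_{k,v}=\big(\sigma(a_1),\dots,\sigma(a_{k-1}),\ t\mapsto\sigma(a_k+tv)\big)\in\Omega_k .$$

Since $a_{k+1}+tv'=a_k+tv$, we have

$$\pi_t^+(\sigma_{k,v})=\big(\sigma(a_1),\dots,\sigma(a_k),\sigma(a_k+tv)\big)=\pi_t^-(\sigma_{k+1,v'}). \tag{2.9}$$

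Let $z^\sigma\in\ell_2$ vanish outside $\mathcal I$ and have the unit point mass at $\sigma_{k,v}$ as its block $\mu_{k,v}$. By (2.9), $z^\sigma$ satisfies (2.5) and (2.6). It violates exactly $n$ scalar equations in (2.7), those for the entries $\mu_{N,v}(\sigma_{N,v})$. Let $M_\sigma$ be the matrix $M$ with these rows set to zero. Then $M_\sigma z^\sigma=c$.

The label $\sigma_{N,v}$ determines $\sigma(a_1),\dots,\sigma(a_N)$, and hence $\sigma$. Consequently, *the matrices $M-M_\sigma$ for different $\sigma$ are supported on disjoint rows and on disjoint columns.*

The vector $z^\sigma$ has $nN$ non-zero entries. Its norm $s=\|z^\sigma\|_{\ell_2}=\big((1+(N-1)w^2)/n\big)^{1/2}$ does not depend on $\sigma$, and

$$1\le s\sqrt n\le1.01,\qquad 1\le\|z^\sigma\|_{\ell_1}\le1+0.08\,b,\qquad \mathcal R_\eta(z^\sigma)\le1. \tag{2.10}$$

**Lemma 2.4 (Norm and separation).** *Let $\Lambda=q^{2r+2}/\eta$. Then $\|M\|\le\Lambda/4$. If $\sigma\ne\sigma'$, then*

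$$\|z^\sigma-z^{\sigma'}\|_{\ell_1}>1.98,\qquad\|z^\sigma-z^{\sigma'}\|_{\ell_2}>s.$$

**Proof.** The entries of $M$ have modulus at most $n/w\le q^{(3r+1)/2}/(4\eta)$. Each row has at most $q^{r+1}$ non-zero entries, and each column has at most $2q$. The Schur test gives $\|M\|\le(n/w)(2q^{r+2})^{1/2}\le\Lambda/4$.

A non-zero polynomial of total degree at most $r$ vanishes on at most a fraction $r/q$ of $\mathbb F^r$ ([17]). Hence $\sigma(a_1+v)\ne\sigma'(a_1+v)$, and so $\sigma_{1,v}\ne\sigma'_{1,v}$, for more than $0.99\,n$ values of $v$. The first layer alone therefore contributes more than $1.98$ to the $\ell_1$-distance, and more than $1.98/n>s^2$ to the squared $\ell_2$-distance. ∎

### 2.3. Convergence rate of the global minimizers

Fix $\sigma\in\mathcal P$ and $x\in\ell_1$. Write $z=z^\sigma$ and $\rho=\|M_\sigma x-c\|_{\ell_2}$. Let $\mu_{k,v}$ be the blocks of $x$ according to (2.8), and let $\mu_{k,v}^\circ$ be $\mu_{k,v}$ with its entry at $\sigma_{k,v}$ set to zero. Define

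$$o_k=\mathbb E_v\|\mu_{k,v}^\circ\|_{\ell_1},\qquad p_k=\mathbb E_v\|\mu_{k,v}^\circ\|_{\ell_2},\qquad d_k=\mathbb E_v|\mu_{k,v}(\sigma_{k,v})-1|,\qquad S=\theta\sum_{k=2}^No_k .$$

**Lemma 2.5 (Propagation through the layers).** *We have $d_1\le o_1+\rho$ and*

$$p_1\le\theta o_1+2S+N\rho,\qquad d_k\le2o_1+S+N\rho\quad(1\le k\le N). \tag{2.11}$$

**Proof.** The two marginals in (2.6) differ by at most $\rho$ in the $\ell_2$-norm. By (2.9), they have the same distinguished entry. If $(v,t)$ is uniformly distributed, then so is $(v',t)$. Applying lemma 2.3 on each side of (2.6), we obtain

$$p_k\le p_{k+1}+\theta(o_k+o_{k+1})+\rho,\qquad d_{k+1}\le d_k+\theta^2(o_k+o_{k+1})+\rho .$$

The remaining rows of (2.7) give $p_N\le\rho$, and (2.5) gives $d_1\le o_1+\rho$. Summing the first recursion yields the bound for $p_1$. Summing the second yields $d_k\le(1+\theta^2)o_1+2\theta S+N\rho$, which implies the bound for $d_k$. ∎

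The next inequality plays the role that lemma 2.17 plays in [5]. It depends on the negative term in the penalty, since $b$ is proportional to $\eta$.

**Lemma 2.6 (Variational inequality).** *For all $\sigma\in\mathcal P$ and $x\in\ell_2$,*

$$\mathcal R_\eta(x)-\mathcal R_\eta(z^\sigma)\ge\frac b{12}\min\{1,\|x-z^\sigma\|_{\ell_1}\}-3N\|M_\sigma x-c\|_{\ell_2}. \tag{2.12}$$

**Proof.** We may assume $x\in\ell_1$. We estimate the sum in (2.1).

*Case 1: $|x_j|>s$ for some $j$.* Then $\varphi(|x_j|)\ge s/2$. At least $n-1$ blocks of the first layer do not contain the index $j$. By (2.5), each of them has $\|\mu_{1,v}\|_{\ell_1}\ge1-\rho$. By the properties of $\varphi$, each therefore contributes at least $\varphi(1/n)-\rho/n$ to $\sum_i\varphi(|x_i|)$. On the other hand, $\sum_i\varphi(z_i)\le n\varphi(1/n)+Nw$. Hence

$$\mathcal R_\eta(x)-\mathcal R_\eta(z)\ge\frac s2-\frac1n-Nw-\rho\ge\frac{0.5-0.02-0.08}{\sqrt n}-\rho\ge0.4\,b-\rho,$$

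which implies (2.12).

*Case 2: $\|x\|_{\ell_\infty}\le s$.* Put $f(t)=n\varphi(t/n)$ and $\kappa=\eta/(2sn)$. Then $f(t)=t-\kappa t^2$ for $0\le t\le sn$. By (2.10), $sn\ge1$ and $0.49\,b\le\kappa\le b/2$.

Consider a block $\mu=\mu_{1,v}$ of the first layer. Write $o=\|\mu^\circ\|_{\ell_1}$ and $m=\|\mu^\circ\|_{\ell_\infty}\le sn$. We claim that

$$\sum_\xi f(|\mu(\xi)|)-f(1)\ge\kappa(o-m)-\rho. \tag{2.13}$$

The entries of $\mu^\circ$ contribute at least $o-\kappa mo$. By (2.5), the distinguished entry has modulus at least $1-o-\rho$, so it contributes at least $f((1-o)_+)-\rho$.

If $o\le1$, then $f(1-o)-f(1)=-o+\kappa o(2-o)\ge-o+\kappa o$. The left side of (2.13) is then at least $\kappa o-\kappa mo-\rho\ge\kappa(o-m)-\rho$.

If $o>1$, the left side of (2.13) is at least

$$o-\kappa mo-1+\kappa-\rho=(o-1)(1-\kappa m)+\kappa(1-m)-\rho .$$

Here $1-\kappa m\ge1-\eta/2\ge\kappa$, so (2.13) holds in this case as well.

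We now average (2.13) over $v$ and use $m\le\|\mu^\circ\|_{\ell_2}$ and (2.11). The first layer contributes to (2.1) at least

$$\kappa(o_1-p_1)-\rho\ge0.48\,b\,o_1-bS-(1+bN/2)\rho. \tag{2.14}$$

In the other layers, we use $\varphi(t)\ge t/2$ off the support of $z$, and the Lipschitz property on the support. These layers contribute at least

$$w\sum_{k=2}^N\Big(\frac{o_k}2-d_k\Big)\ge2bS-0.08\,b\,(2o_1+S+N\rho). \tag{2.15}$$

The coordinates outside $\mathcal I$ contribute at least $o_0/2$, where $o_0=\sum_{j\notin\mathcal I}|x_j|$. Adding the three contributions gives

$$\mathcal R_\eta(x)-\mathcal R_\eta(z)\ge\frac b4(o_0+o_1+S)-2N\rho. \tag{2.16}$$

Finally, by lemma 2.5,

$$\begin{aligned}\|x-z\|_{\ell_1}&=o_0+o_1+d_1+w\sum_{k=2}^N(o_k+d_k)\\&\le o_0+2o_1+\rho+4bS+0.08\,b\,(2o_1+S+N\rho)\\&\le3(o_0+o_1+S)+2N\rho.\end{aligned} \tag{2.17}$$

Inequality (2.12) follows from (2.16) and (2.17). ∎

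We now tie the size of the construction to the noise level. For fixed $\zeta\in(0,1)$, take

$$r=\Big\lfloor\sqrt{\zeta\log_2(1/\delta)/15}\Big\rfloor,\qquad\text{so that}\qquad q^{5r}=2^{15r^2}\le\delta^{-\zeta}. \tag{2.18}$$

In the rest of this section, $\delta$ is sufficiently small in terms of $\eta$ and $\zeta$ only. We identify $Y$ with $\mathbb R^{\mathcal E}\oplus\ell_2$ and set

$$A_\sigma x=(\Lambda^{-1}M_\sigma x,0),\qquad y_0=(\Lambda^{-1}c,0).$$

Then $A_\sigma z^\sigma=y_0$ and $\|y_0\|=\sqrt n/\Lambda\le1$.

**Proposition 2.7 (Convergence rate).** *Let $\alpha=\delta$ and $\beta=\eta\delta$. Assume $\|A-A_\sigma\|\le\delta/2$ and $\|y^\delta-Az^\sigma\|\le\delta$. Then $\mathcal J(z^\sigma)\le3\delta/2$, and every $x$ with $\mathcal J(x)\le3\delta$ satisfies*

$$\mathcal J(x)-\mathcal J(z^\sigma)\ge\frac{b\delta}{12}\Big(\min\{1,\|x-z^\sigma\|_{\ell_1}\}-\delta^{1-\zeta}\Big). \tag{2.19}$$

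*In particular, every global minimizer of $\mathcal J$ lies within $\delta^{1-\zeta}$ of $z^\sigma$ in the $\ell_1$-norm.*

**Proof.** By (2.10), $\mathcal J(z^\sigma)\le\delta^2/2+\delta\le3\delta/2$, and $\|y^\delta-y_0\|\le2\delta$. If $\mathcal J(x)\le3\delta$, then $\|x\|_{\ell_2}\le\mathcal R_\eta(x)/(1-\eta)\le3/(1-\eta)$. With $D=\|Ax-y^\delta\|$, we obtain

$$\|M_\sigma x-c\|_{\ell_2}=\Lambda\|A_\sigma x-y_0\|\le\Lambda\Big(D+\frac{4\delta}{1-\eta}\Big).$$

We apply lemma 2.6 and use $\frac12D^2-3N\Lambda\delta D\ge-\frac92N^2\Lambda^2\delta^2$. This gives

$$\mathcal J(x)-\mathcal J(z^\sigma)\ge\frac{b\delta}{12}\min\{1,\|x-z^\sigma\|_{\ell_1}\}-\frac{17N^2\Lambda^2\delta^2}{1-\eta}.$$

For large $r$,

$$\frac{12\cdot17\,N^2\Lambda^2}{(1-\eta)b}=\frac{204\,N^2q^{9r/2+4}}{\eta^3(1-\eta)}\le q^{5r}\le\delta^{-\zeta},$$

which proves (2.19). For a global minimizer, the left side of (2.19) is not positive. ∎

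### 2.4. Number of operator applications

**Theorem 2.8 (Lower bound).** *Let $\eta,\zeta\in(0,1)$. There is a $\delta_0=\delta_0(\eta,\zeta)>0$ such that the following holds for $0<\delta\le\delta_0$, $\alpha=\delta$ and $\beta=\eta\delta$. For every deterministic method of cost at most $K(\delta)$, as defined in (1.3), there are an admissible problem $(A,y^\delta)$ and a vector $x^\dagger$ with $\|y^\delta-Ax^\dagger\|\le\delta$ such that:*

1. *$A$ is compact and injective, and every $e_j$ is in the range of $A^*$. The vector $x^\dagger$ has at most $\delta^{-\zeta}$ non-zero entries, and $1\le\|x^\dagger\|_{\ell_1}\le1.01$.*
2. *For $y^\delta$, and for any other data within distance $\delta$ of $Ax^\dagger$, every global minimizer of $\mathcal J$ satisfies $\|x^\delta_{\alpha,\beta}-x^\dagger\|_{\ell_1}\le\delta^{1-\zeta}$.*
3. *The output $\hat x$ of the method satisfies*

$$\|\hat x-x^\dagger\|_{\ell_1}\ge0.99,\qquad\|\hat x-x^\dagger\|_{\ell_2}\ge\tfrac12\|x^\dagger\|_{\ell_2},\qquad\mathcal J(\hat x)\ge\min\mathcal J+\delta^{1+\zeta}. \tag{2.20}$$

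**Proof.** Write $K=K(\delta)$. By (2.18),

$$\ln N\ge\sqrt{\tfrac{\ln2}{15}}\,\sqrt{\zeta\ln(1/\delta)}-\ln2 .$$

Since $\sqrt{(\ln 2)/15}>1/5$, we have $K\le e^N$ for small $\delta$. Moreover, $\log_2(1/\delta)\le15(r+1)^2/\zeta$ and $q^N=8^{rN}$. Hence, for small $\delta$,

$$K\le\delta^2q^N/4. \tag{2.21}$$

Define

$$A_0x=\Big(\Lambda^{-1}Mx,\ \frac\delta4\,(x_j/j)_{j\ge1}\Big),\qquad \Delta_\sigma=\Lambda^{-1}(M-M_\sigma).$$

We regard $\Delta_\sigma$ as a map from $\mathbb R^{\mathcal I}$ to $\mathbb R^{\mathcal E}$, extended by zero. It has $n$ non-zero entries, in distinct rows and columns, all equal to $\lambda=n/(w\Lambda)\le1/4$.

Run the method on the admissible problem $(A_0,y_0)$, and let $\hat x$ be its output. Let $P$ be the orthogonal projection in $\mathbb R^{\mathcal I}$ onto the orthogonal complement of the $\mathcal I$-parts of all vectors to which $A_0$ was applied. Define $Q$ in $\mathbb R^{\mathcal E}$ in the same way, using the vectors to which $A_0^*$ was applied. The ranks of $I-P$ and $I-Q$ add up to at most $K$. For every $\sigma$, the operator

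$$A=A_0-Q\Delta_\sigma P \tag{2.22}$$

gives the same answers as $A_0$ to all of these applications. The method therefore also returns $\hat x$ on $(A,y_0)$.

The matrices $\Delta_\sigma$ have disjoint row supports and disjoint column supports. In the Hilbert–Schmidt norm, this gives

$$\sum_{\sigma\in\mathcal P}\Big(\|(I-Q)\Delta_\sigma\|_{\rm HS}^2+\|\Delta_\sigma(I-P)\|_{\rm HS}^2\Big)\le\lambda^2\big(\operatorname{tr}(I-Q)+\operatorname{tr}(I-P)\big)\le\frac K{16}.$$

For at least half of all $\sigma$, the summand is at most $K/(8q^N)$. Since $\Delta_\sigma-Q\Delta_\sigma P=(I-Q)\Delta_\sigma+Q\Delta_\sigma(I-P)$, these $\sigma$ satisfy

$$\|\Delta_\sigma-Q\Delta_\sigma P\|\le\tfrac12(K/q^N)^{1/2}\le\delta/4, \tag{2.23}$$

by (2.21). By lemma 2.4, at most one $\sigma$ has $\|\hat x-z^\sigma\|_{\ell_1}<0.99$, and at most one has $\|\hat x-z^\sigma\|_{\ell_2}<s/2$. Choose a $\sigma$ that satisfies (2.23) and is neither of these. Take $A$ from (2.22), $x^\dagger=z^\sigma$ and $y^\delta=y_0$.

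Then $\|A\|\le3/4$ and $\|A-A_\sigma\|\le\delta/2$, so $\|y^\delta-Ax^\dagger\|\le\delta$. The first component of $A$ has finite rank, and the second is the diagonal operator in $A_0$. Hence $A$ is compact and injective, and $A^*(0,4je_j/\delta)=e_j$. Together with (2.10) and $nN\le q^{5r}$, this proves assertion 1. Assertion 2 is proposition 2.7.

The first two inequalities in (2.20) hold by the choice of $\sigma$. If $\mathcal J(\hat x)>3\delta$, the third follows from $\min\mathcal J\le3\delta/2$. Otherwise, (2.19) gives $\mathcal J(\hat x)-\min\mathcal J\ge b\delta/13$. Since $b=\eta2^{-3r^2/2}\ge\eta\delta^{\zeta/10}\ge13\delta^\zeta$ for small $\delta$, the proof is complete. ∎

The bound extends to randomized methods if they are charged for writing down their vectors.

**Theorem 2.9 (Randomized methods).** *Keep the parameters of theorem 2.8. Suppose that, in every run of a randomized method, the vectors to which $A$ and $A^*$ are applied have at most $K(\delta)$ non-zero entries in total. Then there are an admissible problem $(A,y^\delta)$ and an $x^\dagger$ with $\|y^\delta-Ax^\dagger\|\le\delta$ for which assertions 1 and 2 hold, and (2.20) holds with probability at least $1-\delta$.*

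**Proof.** Consider the operators $A_0-\Delta_\sigma$ with $x^\dagger=z^\sigma$ and $y^\delta=y_0$. They satisfy assertions 1 and 2 as before. Fix the random choices and run the method on $(A_0,y_0)$. The run on $(A_0-\Delta_\sigma,y_0)$ is identical unless one of the vectors has a non-zero entry in the row or column support of $\Delta_\sigma$. By disjointness, this happens for at most $K$ values of $\sigma$. Among the other values, at most two violate (2.20). Thus the probability that (2.20) fails, averaged over $\sigma$, is at most $(K+2)/q^N\le\delta$. Some $\sigma$ attains this bound. ∎

**Remark 2.10.** These problems satisfy assumption 2.16 of [5]. However, the source elements exhibited above have norms $4j/\delta$, so theorem 2.18 of [5] gives no useful bound with them. The accuracy in assertion 2 comes from lemma 2.6 instead.

## 3. Computational approach

We now examine the roles of the assumptions $\beta>0$, determinism and $\alpha>\beta$. All problems in this section are admissible, $0<\alpha\le1$, and $C$ denotes an absolute constant. As before, only applications of $A$ and $A^*$ are counted.

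### 3.1. The convex case

The following statement is a standard consequence of safe screening ([18]). We include it for comparison.

**Proposition 3.1.** *If $\beta=0$, a deterministic method of cost $C\alpha^{-4}$ returns an exact minimizer of $\mathcal J$.*

**Proof.** Let $x^*$ be a minimizer. Since $\mathcal J(x^*)\le\mathcal J(0)\le1/2$, we have $\|x^*\|_{\ell_2}\le1/(2\alpha)$. Soft thresholding with unit step and $x^0=0$ satisfies $\mathcal J(x^k)-\mathcal J(x^*)\le\|x^*\|_{\ell_2}^2/(2k)$; see [2, theorem 3.1], whose proof is valid in Hilbert space. The optimality of $x^*$ gives $\frac12\|A(x^k-x^*)\|^2\le\mathcal J(x^k)-\mathcal J(x^*)$. Hence $\|A(x^k-x^*)\|\le\alpha/4$ for $k=\lceil4\alpha^{-4}\rceil$.

On the support of $x^*$ we have $|(A^*(y^\delta-Ax^*))_j|=\alpha$. The support is therefore contained in

$$T=\{j:|(A^*(y^\delta-Ax^k))_j|\ge3\alpha/4\}.$$

Since $\|y^\delta-Ax^k\|\le5/4$, we have $|T|\le3\alpha^{-2}$. Compute $Ae_j$ for $j\in T$, and minimize $\mathcal J$ over the vectors supported in $T$. ∎

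Applied to this method, theorem 2.8 gives problems on which the $\ell_1$ minimizer has error at least $0.99$, while every global $\alpha\ell_1-\beta\ell_2$ minimizer has error at most $\delta^{1-\zeta}$.

Theorem 2.8 also covers algorithm 2 of [5]. An iteration at $x^k\ne0$, including the line search, needs a bounded number of applications. The iteration at $x^k=0$ is an $\ell_1$ problem, to which proposition 3.1 applies.

### 3.2. Upper bounds for $\alpha>\beta$

Let $0\le\beta<\alpha$ and $\varepsilon\in(0,1)$. Set

$$B=\frac1{\alpha-\beta},\qquad\tau=\frac\varepsilon{5B^2},\qquad L=\lceil1/\tau\rceil,\qquad G=A^*A,\qquad h=A^*y^\delta .$$

Algorithm 1 explores the coordinates that are connected to the data through large entries of $G$.

> **Algorithm 1.** Global minimization by exploration.
>
> 1. Set $T_0=\{j:|h_j|>\tau\}$.
> 2. For $k=0,\dots,L$, obtain estimates $\hat G_{ij}$ of $G_{ij}$ for all $i\in T_k$ and $j\in\mathbb N$. If $k<L$, set $T_{k+1}=T_k\cup\{j:|\hat G_{ij}|>2\tau/3\text{ for some }i\in T_k\}$.
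> 3. Return a minimizer of $\frac12\sum_{i,j}\hat G_{ij}x_ix_j-\langle h,x\rangle+\alpha\mathcal R_\eta(x)$ over all $x$ supported in $T_L$ with $\|x\|_{\ell_1}\le B$.

**Lemma 3.2 (Localization).** *Suppose that all estimates have error at most $\tau/3$. Then $|T_k|\le(10/\tau^2)^{k+1}$, and the output satisfies $\mathcal J(\hat x)\le\min\mathcal J+\varepsilon$.*

**Proof.** The vector $h$ and the rows of $G$ have $\ell_2$-norm at most one. So $|T_0|\le\tau^{-2}$, and each $i\in T_k$ adds at most $9\tau^{-2}$ indices. This proves the first assertion. Also, $|G_{ij}|\le\tau$ whenever $i\in T_k$ and $j\notin T_{k+1}$.

A minimizer $x^*$ exists by [5, theorem 2.11], and $\mathcal J(x^*)\le1/2$ gives $\|x^*\|_{\ell_1}\le B$. For some $k<L$, the part of $x^*$ on $T_{k+1}\setminus T_k$ has $\ell_1$-norm at most $\tau B$. Let $u$ be the restriction of $x^*$ to $T_k$. Since $\eta\le1$, we have $\mathcal R_\eta(u)\le\mathcal R_\eta(x^*)$. By convexity of the fidelity term,

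$$\mathcal J(u)-\mathcal J(x^*)\le|\langle Gu-h,x^*-u\rangle| .$$

The entries of $Gu-h$ have modulus at most $2B$ everywhere, and at most $2\tau B$ outside $T_{k+1}$. Hence $\mathcal J(u)\le\min\mathcal J+4\tau B^2$.

On the feasible set in step 3, the objective differs from $\mathcal J-\frac12\|y^\delta\|^2$ by at most $\tau B^2/6$. Therefore $\mathcal J(\hat x)\le\min\mathcal J+5\tau B^2$. ∎

The randomized estimates below use the known advantage of random measurements for approximating the Euclidean ball in the maximum norm; compare [19].

**Theorem 3.3 (Upper bounds).** *Let $0\le\beta<\alpha\le1$, $\varepsilon\in(0,1)$ and $\tau=\varepsilon(\alpha-\beta)^2/5$. A vector with $\mathcal J(\hat x)\le\min\mathcal J+\varepsilon$ is returned*

1. *by a deterministic method of cost $\exp(C\tau^{-1}\ln(1/\tau))$;*
2. *with probability at least $0.9$, by a randomized method of cost $C\tau^{-4}\ln(1/\tau)$.*

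**Proof.** Put $D=(10/\tau^2)^{L+1}$. For assertion 1, compute $Ge_i$ exactly for each $i\in T_L$. This takes at most $2D+1$ applications, including the one for $h$.

For assertion 2, let $m=\lceil18\tau^{-2}\ln(20(L+1)D^2)\rceil$. In round $k$, draw vectors $v^1,\dots,v^m$ with independent uniform signs on $T_k$ and zeros elsewhere, and set

$$\hat G_{ij}=\frac1m\sum_{l=1}^mv_i^l\,(Gv^l)_j .$$

Condition on the earlier rounds, and suppose that their estimates were accurate. Then $|T_k|\le D$. For fixed $i$ and $j$,

$$\hat G_{ij}-G_{ij}=\frac1m\sum_{l=1}^m\ \sum_{i'\in T_k\setminus\{i\}}v_i^lv_{i'}^l\,G_{i'j},$$

and the products $v_i^lv_{i'}^l$ in this sum are independent uniform signs. Put $\nu_j=\sum_{i'\in T_k}G_{i'j}^2$. Then $\nu_j\le1$ and $\sum_j\nu_j\le D$. If $\nu_j=0$, the error vanishes. Otherwise, Hoeffding's inequality gives

$$\mathbb P\big(|\hat G_{ij}-G_{ij}|>\tau/3\big)\le2e^{-m\tau^2/(18\nu_j)}\le2\nu_je^{-m\tau^2/18},$$

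where the last step uses $m\tau^2/18\ge1$. Summing over $i$ and $j$, the round fails with probability at most $2D^2e^{-m\tau^2/18}\le1/(10(L+1))$. So all rounds succeed with probability at least $0.9$, and lemma 3.2 applies. The cost is $1+2(L+1)m\le C\tau^{-4}\ln(1/\tau)$. ∎

**Remark 3.4.** Take $\alpha=\delta$, $\beta=\eta\delta$ and $\varepsilon=\delta^2$. By (2.19), a successful run recovers $x^\dagger$ with $\ell_1$-error at most $2\delta^{1-\zeta}$ on all problems constructed in section 2. The randomized method does this with $O(\delta^{-16}\ln(1/\delta))$ applications. Hence determinism cannot be dropped from theorem 2.8. This method is not practical, since theorem 2.9 shows that its vectors must be extremely long.

### 3.3. The limiting case $\alpha=\beta$

**Proposition 3.5.** *Let $0<\alpha=\beta\le1$. For every deterministic method that stops after finitely many applications on each admissible problem, there is an admissible problem with $\mathcal J(\hat x)\ge\inf\mathcal J+\alpha/20$.*

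**Proof.** Let $f_0,f_1,\dots$ be orthonormal in $Y$. Set $y^\delta=f_0$ and $A_0e_j=2^{-j-1}(f_0+f_j)$ for $j\ge1$, so that $\|A_0\|\le6^{-1/2}$.

Given $x\in\ell_1$, let $i$ be an index of an entry of largest modulus, and put $t=\sum_{j\ne i}2^{-j-1}|x_j|$. From $\|x\|_{\ell_2}\le\frac12(\|x\|_{\ell_1}+\|x\|_{\ell_\infty})$ we obtain $\mathcal R_1(x)\ge2t$. The components of the residual along $f_0$ and $f_i$ give $\frac12\|A_0x-f_0\|^2\ge\frac14(1-t)_+^2$. Thus $\mathcal J\ge\alpha/16$ everywhere for the operator $A_0$.

Run the method on $(A_0,f_0)$. Let $P$ project onto the orthogonal complement of $\hat x$ and the vectors to which $A_0$ was applied. Let $Q$ project onto the orthogonal complement of the vectors to which $A_0^*$ was applied. The admissible operators

$$A_j=A_0-2^{-j-1}\langle Pe_j,\cdot\rangle\,Qf_j$$

produce the same run and the same value $\mathcal J(\hat x)\ge\alpha/16$. Since $I-P$ and $I-Q$ have finite rank,

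$$A_j(2^{j+1}e_j)-f_0=f_j-\|Pe_j\|^2Qf_j\to0\qquad(j\to\infty).$$

As $\mathcal R_1(2^{j+1}e_j)=0$, the infimum of $\mathcal J$ for $A_j$ tends to zero. A large $j$ gives the required problem. ∎

## 4. Conclusion

We have shown that the accuracy of the global $\alpha\ell_1-\beta\ell_2$ minimizer cannot, in the worst case, be attained by a deterministic method with quasi-polynomially many operator applications. For $\alpha=\delta\to0$ and $\|A\|,\|y^\delta\|\le1$, the worst-case deterministic cost of minimizing (1.2) to accuracy $\delta^2$ behaves as follows.

- For $\beta=0$, it is $O(\delta^{-4})$.
- For every fixed ratio $\beta/\alpha\in(0,1)$, it lies between $\exp\exp(c\sqrt{\ln(1/\delta)})$ and $\exp(O(\delta^{-4}\ln(1/\delta)))$, where $c>0$ is an absolute constant.
- For $\beta=\alpha$, it is infinite.

In the middle case, the lower bound holds even for recovering $x^\dagger$ with a constant error, on problems that the global minimizer solves with error $\delta^{1-\zeta}$. The exact order in this case remains open. The hard operators are specially constructed, and the results do not exclude fast global convergence under additional assumptions on $A$, such as those in [9].

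## References

[1] Daubechies I, Defrise M and De Mol C 2004 An iterative thresholding algorithm for linear inverse problems with a sparsity constraint *Commun. Pure Appl. Math.* **57** 1413–57

[2] Beck A and Teboulle M 2009 A fast iterative shrinkage-thresholding algorithm for linear inverse problems *SIAM J. Imaging Sci.* **2** 183–202

[3] Esser E, Lou Y and Xin J 2013 A method for finding structured sparse solutions to nonnegative least squares problems with applications *SIAM J. Imaging Sci.* **6** 2010–46

[4] Yin P, Lou Y, He Q and Xin J 2015 Minimization of $\ell_{1-2}$ for compressed sensing *SIAM J. Sci. Comput.* **37** A536–63

[5] Ding L and Han W 2019 $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery *Inverse Problems* **35** 125009

[6] Ding L and Han W 2020 A projected gradient method for $\alpha\ell_1-\beta\ell_2$ sparsity regularization (arXiv:2007.15263)

[7] Ding L and Han W 2023 Morozov's discrepancy principle for $\alpha\ell_1-\beta\ell_2$ sparsity regularization *Inverse Problems Imaging* **17** 157–79

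[8] Ding L and Han W 2024 $\alpha\ell_1-\beta\ell_2$ sparsity regularization for nonlinear ill-posed problems *J. Comput. Appl. Math.* **450** 115987

[9] Hu Y, Wang H and Yang X 2026 $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence (arXiv:2603.02682)

[10] Ouyang Y and Yates K 2024 On the hardness of the $L_1-L_2$ regularization problem (arXiv:2411.03216)

[11] Chen Y, Ge D, Wang M, Wang Z, Ye Y and Yin H 2015 Strong NP-hardness for sparse optimization with concave penalty functions (arXiv:1501.00622)

[12] Zhang Y, Wainwright M J and Jordan M I 2014 Lower bounds on the performance of polynomial-time algorithms for sparse linear regression *Proc. 27th Conf. on Learning Theory*

[13] Nemirovsky A S 1992 Information-based complexity of linear operator equations *J. Complexity* **8** 153–75

[14] Sherali H D and Adams W P 1990 A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems *SIAM J. Discrete Math.* **3** 411–30

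[15] Lund C, Fortnow L, Karloff H and Nisan N 1992 Algebraic methods for interactive proof systems *J. ACM* **39** 859–68

[16] Goldwasser S, Kalai Y T and Rothblum G N 2015 Delegating computation: interactive proofs for muggles *J. ACM* **62** 27

[17] Schwartz J T 1980 Fast probabilistic algorithms for verification of polynomial identities *J. ACM* **27** 701–17

[18] Fercoq O, Gramfort A and Salmon J 2015 Mind the duality gap: safer rules for the Lasso *Proc. 32nd Int. Conf. on Machine Learning*

[19] Mathé P 1991 Random approximation of Sobolev embeddings *J. Complexity* **7** 261–81
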